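\documentclass[11pt]{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand\s{\mathbf{s}}
\newcommand\y{\mathbf{y}}
\newcommand\bet{\boldsymbol{\eta}}
\newcommand\bbP{\mathbb{P}}
\newcommand\U{\mathcal{U}}
\newcommand\tph{\widehat{\text{TP}}}
\newcommand\tnh{\widehat{\text{TN}}}
\newcommand\fph{\widehat{\text{FP}}}
\newcommand\fnh{\widehat{\text{FN}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A Two-Point Proof of the Probability Ranking Principle for Non-Decomposable Performance Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof of the main theorem of Natarajan, Koyejo, Ravikumar and Dhillon (2015). The theorem says that, for any TP monotonic binary classification metric, every prediction of maximal expected utility selects the instances most likely to be positive. The original proof derives a formula for the effect of exchanging two predictions, by matching the outcomes in which the exchange gains with those in which it loses. Our proof needs neither the formula nor the matching. The effect is an affine function of a single label probability. It is zero at one point by symmetry, and positive at another, where the exchange cannot lose. The theorem is obtained at full strength, including tied probabilities and probabilities equal to zero or one.
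\end{abstract}

\section{Introduction}

Metrics such as $F_\beta$ and the Jaccard coefficient score a whole test set at once, through a non-linear function of its confusion matrix. The value of one prediction therefore depends on all the others. In decision-theoretic analysis (DTA), as \citet{ye2012} call it, the $n$ test instances are fixed, their labels are random, and the task is to choose the best of $2^n$ prediction vectors in expectation.

\citet{natarajan2015} showed that this task has a simple solution whenever the metric is \emph{TP monotonic}, that is, whenever it rewards extra true positives at fixed numbers of predicted and actual positives. Such a metric obeys the \emph{probability ranking principle} (PRP): an optimal prediction never selects an instance while rejecting a more probable one. Their proof exchanges the predictions on a wrongly ordered pair. The difficulty is that the exchange helps for some label vectors and hurts for others, and nearly all of the proof is spent balancing the two.

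In this paper we avoid that balance. We treat the larger of the two probabilities as a variable. If it is lowered to equal the smaller one, the two instances are interchangeable and the exchange has no effect on the utility. If it is raised to one, the exchange acquires a sure positive and cannot hurt. Its actual value lies between these, and the utility is affine in it. This proves the theorem directly from the definitions.

\paragraph{Related Work:}
\citet{lewis1995} established PRP for $F_\beta$. The general theorem, the TP monotonicity condition and the exchange with which we begin are all in \citet{natarajan2015}; see also \citet{natarajan2016} and \citet{dembczynski2017}. \citet{dai2023} obtain ranking rules for the Dice and IoU metrics in segmentation.

The closest idea we know of is that of \citet{nguyen2020}, who also vary one probability at a time. They show that the expected $F$-measure increases in the probability of a selected label and decreases in that of a rejected one. General TP monotonic metrics lack this property, since adding any function of the number of actual positives preserves TP monotonicity. We instead study the \emph{difference} of two utilities, and determine its sign at two points only.

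Exchange arguments are classical in ranking and selection \citep{eaton1967,hollander1977} and in the arrangement of components in reliability theory \citep{boland1989}. The usual technique there, as we recall it, is to pair each outcome with its transposition or to condition on both exchanged coordinates, which again balances a gain against a loss. The fact that an expectation over independent trials is affine in each success probability is also standard, and is used for example by \citet{hoeffding1956}. Our contribution is only the two-point argument built from these ingredients, which we have not seen given for this theorem.

\section{Preliminaries}

We use the model of \citet{natarajan2015}, in which instance--label pairs are drawn iid. Given the test instances $x_1,\dots,x_n$, the labels $y_1,\dots,y_n\in\{0,1\}$ are then independent, and $y_i=1$ with probability $\eta_i=\bbP(Y=1\mid x_i)$. The vector $\bet\in[0,1]^n$ is arbitrary.

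For predictions $\s\in\{0,1\}^n$ and labels $\y\in\{0,1\}^n$, write
\[
u=\frac1n\sum_i s_iy_i,\qquad v=\frac1n\sum_i s_i,\qquad p=\frac1n\sum_i y_i
\]
for the fractions of true, predicted and actual positives. A \emph{metric} $\Psi(\s,\y)$ is any real-valued function of the confusion matrix. The entries of that matrix are
\[
\tph=u,\qquad \fph=v-u,\qquad \fnh=p-u,\qquad \tnh=1-v-p+u,
\]
so we may write $\Psi(\s,\y)=\Phi(u,v,p)$. The \emph{utility} of $\s$ is its expected score,
\begin{equation}\label{eq:utility}
\U(\s;\bet)=\sum_{\y\in\{0,1\}^n}\Psi(\s,\y)\prod_{i:\,y_i=1}\eta_i\prod_{i:\,y_i=0}(1-\eta_i).
\end{equation}

\begin{definition}[PRP; \citealp{lewis1995}]
A metric satisfies PRP if, for all $n$ and $\bet\in[0,1]^n$, every maximizer $\s^*$ of $\U(\cdot\,;\bet)$ has
\[
\eta_j\ge\eta_k\qquad\text{whenever } s^*_j=1\text{ and } s^*_k=0 .
\]
\end{definition}

\section{PRP for TP Monotonic Metrics}

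The only assumption on the metric is the following.

\begin{definition}[TP Monotonicity; \citealp{natarajan2015}]
A metric is TP monotonic if $\Phi(u,v,p)$ is strictly increasing in $u$ for each fixed $v$ and $p$.
\end{definition}

We need this only on the triples $(u,v,p)$ that arise from binary vectors.

\begin{theorem}[Main Result 1 of \citealp{natarajan2015}]\label{thm:main}
Every TP monotonic metric satisfies PRP.
\end{theorem}

\begin{proof}
Suppose that $s_j=1$, $s_k=0$ and $\eta_j<\eta_k$, and let $\s'$ be $\s$ with entries $j$ and $k$ exchanged. Let $g(t)$ be the value of $\U(\s';\bet)-\U(\s;\bet)$ when $\eta_k$ is replaced by $t$. By \eqref{eq:utility}, $g$ is affine.
\begin{itemize}
\item At $t=\eta_j$, exchanging the indices $j$ and $k$ preserves the distribution of $\y$ and turns $\s$ into $\s'$. The confusion matrix ignores the order of the instances, so $g(\eta_j)=0$.
\item At $t=1$ we have $y_k=1$, so passing from $\s$ to $\s'$ adds $1-y_j$ true positives and leaves $v$ and $p$ unchanged. The score therefore never falls, and it rises when $y_j=0$, which has probability $1-\eta_j>0$. So $g(1)>0$.
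\end{itemize}
Since $\eta_j<\eta_k\le1$, it follows that $g(\eta_k)>0$. Thus $\s$ is not a maximizer.
\end{proof}

\paragraph{Comparison with the Original Proof:}
After making the same exchange, \citet[Appendix A.1]{natarajan2015} proceed in four steps.
\begin{enumerate}
\item They split the label vectors according to $(y_j,y_k)$ and discard those with $y_j=y_k$.
\item For each assignment of the other $n-2$ labels, they write out the scores of both predictions in both remaining cases.
\item They match these four scores to see that the gain in one case equals the loss in the other.
\item They factor the probabilities of the two cases and simplify their difference, which exposes the factor $\eta_j-\eta_k$.
\end{enumerate}
Monotonicity is then applied to the resulting formula. These steps can be written more compactly, but a compact version still has to relate the size of a loss to the size of a gain, and to compare their probabilities. The proof above computes neither. At its first point the two scores have the same distribution, and at its second point there are no losses.

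\begin{remark}[Independence]
The independence supplied by the iid model cannot be dropped; see \citet{waegeman2014} for the role of dependence in the case of the $F$-measure. For a small example, let $\Psi$ be recall plus a bonus of $1$ for predicting exactly one positive. This metric is TP monotonic. Let $\y$ be $(1,0,0)$ with probability $0.4$ and $(0,1,1)$ otherwise. The three predictions with one positive have expected scores $1.4$, $1.3$ and $1.3$, and all others score at most $1$. The optimum thus selects only the least probable instance.
\end{remark}

\subsection{Recovered Results}

We record how two further parts of the analysis of \citet{natarajan2015} follow.

\paragraph{Standard Metrics:}
If $v$ or $p$ lies in $\{0,1\}$, then $u$ is determined by $v$ and $p$, so there is nothing to check and any fixed convention for $0/0$ is allowed. Otherwise, each of
\[
F_\beta=\frac{(1+\beta^2)u}{\beta^2p+v},\qquad
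\text{Jaccard}=\frac{u}{p+v-u},\qquad
\text{G-TP/PR}=\frac{u}{\sqrt{pv}}
\]
is strictly increasing in $u$. So are the true positive rate $u/p$ and the true negative rate $(1-v-p+u)/(1-p)$. Theorem~\ref{thm:main} therefore also covers any metric that, at fixed $p$, strictly increases when both rates do. Such metrics were studied by \citet{narasimhan2014}, and include the arithmetic, geometric and harmonic means of the two rates.

\paragraph{Weakly Monotonic Metrics:}
Metrics that do not depend on $u$, such as the negated squared error in counting $-(p-v)^2$, receive a separate argument in \citet{natarajan2015}. The two-point proof handles them along with every metric that is non-decreasing in $u$. Number the instances so that $\eta_1\ge\dots\ge\eta_n$, breaking ties arbitrarily, and let $\s^{(m)}$ select the first $m$.

\begin{proposition}\label{prop:weak}
If $\Phi$ is non-decreasing in $u$, then $\s^{(m)}$ maximizes the utility among predictions with $m$ positives. In particular, one of $\s^{(0)},\dots,\s^{(n)}$ is optimal.
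\end{proposition}

The details are in Appendix~\ref{app:weak}. Here one cannot ask that \emph{every} maximizer be ranked, as a constant metric shows.

\section{Algorithms}

Once the probabilities are sorted, only the $n+1$ candidates of Proposition~\ref{prop:weak} need to be compared. \citet{natarajan2015}, building on \citet{ye2012}, evaluate them in $O(n^3)$ time in general and in $O(n^2)$ time for metrics such as $F_\beta$ and Jaccard. We add nothing to these algorithms.

\paragraph{Consistency:}
In practice the utility is computed from an estimate $\hat\bet\in[0,1]^n$. The affine dependence used above also gives the standard plug-in bound below, proved in Appendix~\ref{app:plugin}. Related bounds for particular classes of metrics appear in \citet{dembczynski2017} and \citet{dai2023}.

\begin{proposition}\label{prop:plugin}
Let $\Psi$ take values in an interval of length $M$. If $\s^*$ maximizes $\U(\cdot\,;\bet)$ and $\hat\s$ maximizes $\U(\cdot\,;\hat\bet)$, then
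\[
0\le\U(\s^*;\bet)-\U(\hat\s;\bet)\le 2M\,\|\hat\bet-\bet\|_1 .
\]
\end{proposition}

For fixed $n$, the right-hand side tends to zero in probability whenever each $\hat\eta_i$ tends to $\eta_i$ in probability. This recovers the consistency theorem of \citet{natarajan2015}.

\section{Conclusions}

The probability ranking principle for TP monotonic metrics follows from the signs of an affine function at two points. Symmetry gives the zero at the first point, and monotonicity gives the positive value at the second. The same argument covers weakly monotonic metrics, and the affine dependence behind it also gives the consistency of plug-in predictions.

\appendix
\section{Appendix A}

Neither proof in this appendix is needed for Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:weak}}\label{app:weak}
Let $\s\ne\s^{(m)}$ have $m$ positives. There are indices $k\le m<j$ with $s_k=0$ and $s_j=1$, and these satisfy $\eta_j\le\eta_k\le1$. Define $\s'$ and $g$ as in the proof of Theorem~\ref{thm:main}. Symmetry again gives $g(\eta_j)=0$. At $t=1$ the score never falls, so $g(1)\ge0$. As $g$ is affine, $g(\eta_k)\ge0$. Thus $\s'$ is at least as good as $\s$, and it has one more positive among the first $m$ entries. After at most $m$ such exchanges we reach $\s^{(m)}$. \qed

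\subsection{Proof of Proposition~\ref{prop:plugin}}\label{app:plugin}
By \eqref{eq:utility}, $\U(\s;\bet)$ is affine in each $\eta_i$. Its values at $\eta_i=0$ and $\eta_i=1$ are averages of $\Psi$, so its slope is at most $M$ in absolute value. Changing one coordinate at a time gives
\[
|\U(\s;\bet)-\U(\s;\hat\bet)|\le\epsilon:=M\|\hat\bet-\bet\|_1
\qquad\text{for every }\s .
\]
Hence
\[
\U(\hat\s;\bet)\le\U(\s^*;\bet)\le\U(\s^*;\hat\bet)+\epsilon\le\U(\hat\s;\hat\bet)+\epsilon\le\U(\hat\s;\bet)+2\epsilon ,
\]
which is the claim. \qed

\end{document}
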